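\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\eq}{\triangleq}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Hy}{\operatorname{Hy}}
\newcommand{\Nthr}{N_{\mathrm{Thr}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE Sharp Bounds for Testing the Number of\\[1mm] Defectives with Subexponential Error}

\bigskip

\begin{center}
\parbox{13.5cm}{\footnotesize
\textbf{Abstract.}
Let a circuit consist of $t$ elements. Non-adaptive disjunctive group tests must decide, with error probability at most $\delta$, whether it has at most $s$ or at least $s+d$ defective elements. For $d=1$, D'yachkov, Vorobyev, Polyanskii and Shchukin showed that $O(s^2\ln(1/\delta))$ tests suffice for the threshold rule, which only counts positive responses, and that every rule needs $\Omega(s\ln(1/\delta))$ tests when $t$ is large. We study the minimal number of tests over all codes and all decision rules when $s\to\infty$, $t\ge s^2$, $\delta\le\delta_0<1/2$ and $\ln(1/\delta)=o(s)$. For $d=1$ we prove that it is asymptotic to $s\ln(s/\delta)/\ln^2 2$. More generally, if $d^2=o(s\ln(1/\delta))$, it is asymptotic to $\frac{s}{\ln^2 2}\ln\big(\frac sd(\delta^{-1/d}-1)\big)$. On the other hand, if $\delta\to0$, $d^2\ge 12s\ln(1/\delta)$ and $d=O(s)$, then the threshold rule is asymptotically optimal, and we again find the exact asymptotics. Between these two ranges, for $\delta\to 0$, we determine only the order, which is $\Theta(s)$.}
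\end{center}

\section{Statement of Problem}

Let $N$, $t$, $s$ and $d$ be positive integers with $s+d\le t$, and write $[N]\eq\{1,\dots,N\}$. A \textit{code} of length $N$ and size $t$ is a binary $(N\times t)$-matrix $X$. Its rows are the \textit{tests}, and its column $\x(j)$ is the \textit{codeword} of the element $j\in[t]$. We identify a binary column with the set of positions of its ones. A set $\S\subseteq[t]$ of defective elements produces the \textit{response} $\x(\S)\eq\bigcup_{j\in\S}\x(j)$. The tests in $\x(\S)$ are \textit{positive}, and a column is \textit{covered} if it is a subset of the response.

\subsection{Hypothesis Test}

We consider the hypotheses
$$
H_0:\ |\S|\le s,\qquad H_1:\ |\S|\ge s+d .
$$
The case $d=1$ is the problem of~\cite{d16}, where a circuit keeps working as long as at most $s$ of its elements have failed. We call $d$ the \textit{gap}. A \textit{decision rule} is any map $D:\{0,1\}^N\to\{H_0,H_1\}$. A \textit{threshold rule} accepts $H_0$ exactly when $|\x(\S)|\le T$, for some fixed~$T$.

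As in~\cite{d16}, the size $|\S|$ has a distribution $\p=(p_0,\dots,p_t)$, and $\S$ is uniform given its size. The error probability of the pair $(X,D)$ is the larger of $\Pr\{\text{accept }H_1\mid H_0\}$ and $\Pr\{\text{accept }H_0\mid H_1\}$.

\begin{definition}
Let $N^*=N^*(t,s,d,\delta)$ be the least $N$ such that, for every $\p$ giving positive probability to both hypotheses, some code of length $N$ and size $t$ and some decision rule have error probability at most $\delta$. Let $\Nthr\ge N^*$ be the same quantity when only threshold rules are allowed.
\end{definition}

\begin{remark}\label{rem:rand}
To prove an upper bound we give a random pair $(X,D)$, independent of $\p$, which errs with probability at most $\delta/2$ on every fixed $\S$ satisfying $H_0$ or $H_1$. Averaging the sum of the two errors then gives a suitable pair for each $\p$. Our lower bounds apply to the sum of the two errors for one particular $\p$. Hence the results also hold for randomized non-adaptive algorithms with worst-case error probability $\delta$.
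\end{remark}

\subsection{Known Results}

The closest earlier results concern the gap $d=1$.

\begin{theorem}[\cite{d16,d19}]\label{th:old}
\textnormal{\textbf{1.}} For fixed $s$, arbitrary $t$ and $N\to\infty$, a threshold rule attains error probability at most $2^{-N(\underline E(s)+o(1))}$, where $\underline E(s)\ge\frac{\log_2e}{4s^2}(1+o(1))$ as $s\to\infty$.

\textnormal{\textbf{2.}} If $p_s=p_{s+1}=1/2$, every code and every decision rule have error probability at least $\frac12\big(2^{-N/s}\frac t{t-s}-\frac s{t-s}\big)$.
\end{theorem}

These bounds on the number of tests differ by a factor of order $s$. They leave open how many tests the problem needs, and whether anything is lost by only counting positive responses.

For comparison, suppose that $s\sim t^\theta$ with fixed $0<\theta<1$, and that the whole set $\S$, of known size $s$, has to be found non-adaptively with vanishing error. By~\cite{cghl}, the optimal number of tests is asymptotic to
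\begin{equation}\label{ident}
\max\left\{\frac{s\ln s}{\ln^22},\ \frac{s\ln(t/s)}{\ln2}\right\}.
\end{equation}
Estimation of $|\S|$ up to a constant factor by non-adaptive tests is studied in~\cite{dam10,bchho}, and adaptive estimation in~\cite{fal}.

\section{Bounds on the Number of Tests}

From now on $s\to\infty$, and $t$, $d$, $\delta$ may depend on $s$. Put
$$
L\eq\ln\frac1\delta,\qquad \xi\eq\frac{8sL}{d^2},\qquad
\Lambda\eq\ln\Big(\frac sd\big(e^{L/d}-1\big)\Big).
$$
Throughout we assume that, for a constant $\delta_0$,
\begin{equation}\label{standing}
\delta\le\delta_0<1/2,\qquad L=o(s).
\end{equation}
The answer is governed by $\xi$. Our main result treats small gaps, for which $\xi\to\infty$. In this case $d=o(s)$, $\Lambda\ge\ln(\xi/8)\to\infty$ and $\Lambda\le\ln s+L=o(s)$.

\begin{theorem}\label{th:main}
Assume \eqref{standing}, $\xi\to\infty$ and $t/(s\Lambda)\to\infty$; the last condition holds if $t\ge s^2$. Then
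$$
N^*\sim\frac{s\Lambda}{\ln^22}.
$$
\end{theorem}

Some condition on $t$ is needed, since $t$ individual tests always suffice. The decision rule in our proof takes $O(se^{(1+\e)\Lambda})$ operations, for any fixed $\e>0$ and independently of $t$.

\begin{corollary}\label{cor}
If $d=1$, \eqref{standing} holds and $t/(s\ln(s/\delta))\to\infty$, then $N^*\sim s\ln(s/\delta)/\ln^22$.
\end{corollary}

Compare this with~\eqref{ident}. If $\delta$ is fixed and $s\sim t^\theta$ with $\frac{\ln2}{1+\ln2}\le\theta<1$, then deciding whether the circuit works takes asymptotically as many tests as finding all its defective elements. For larger $t$, finding them becomes more expensive while the cost of the decision stays the same.

For large gaps the threshold rule turns out to be optimal. Let $a_*=1.5936\ldots$ be the positive root of $a=2(1-e^{-a})$, and put
$$
I\eq\frac{a_*^2}{e^{a_*}-1}=a_*(2-a_*)=0.6476\ldots,\qquad
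\xi_0\eq\frac{2-a_*}{a_*-1}=0.6845\ldots
$$
For $\gamma>1$ let
\begin{equation}\label{chernoff}
C(\gamma)\eq\max_{a>0}\ \max_{0\le\alpha\le1}\
-\ln\Big[e^{-\alpha a-(1-\alpha)\gamma a}+(1-e^{-a})^\alpha(1-e^{-\gamma a})^{1-\alpha}\Big].
\end{equation}
The inner maximum is the Chernoff information of the Bernoulli laws with parameters $e^{-a}$ and $e^{-\gamma a}$. The bracket is at least $e^{-\gamma a}+1-e^{-a}$, so it tends to $1$ as $a\to0$ or $a\to\infty$, uniformly for bounded $\gamma$. Therefore $C(\gamma)$ is finite, positive and continuous.

\begin{theorem}\label{th:thr}
Assume \eqref{standing}, $\delta\to0$ and $t\ge s^2$.

\textnormal{\textbf{1.}} If $d=o(s)$ and $\limsup\xi<\xi_0$, then
$$
N^*\sim\Nthr\sim\frac sI\cdot\frac{\xi}{1+\xi}.
$$

\textnormal{\textbf{2.}} If $(s+d)/s\to\gamma\in(1,\infty)$, then $N^*\sim\Nthr\sim L/C(\gamma)$.

\textnormal{\textbf{3.}} If $\xi$ is bounded and $\liminf\xi\ge\xi_0$, then $(1/a_*-o(1))s\le N^*\le\Nthr=O(s)$.
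\end{theorem}

Claim~1 reaches up to $s/a_*\approx0.6275\,s$ tests. Claim~2 says that $C(\gamma)$ is the optimal error exponent, in nats per test, when $N=o(s)$. The results are collected in Table~\ref{tab}.

\begin{table}[ht]
\caption{The number $N^*$ for $t\ge s^2$, $L\to\infty$, $L=o(s)$}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Gap & Asymptotics of $N^*$ & Decision rule\\
\hline
$d=1$ & $s\ln(s/\delta)/\ln^22$ & Section~\ref{sec:up}\\
$d^2=o(sL)$ & $s\Lambda/\ln^22$ & Section~\ref{sec:up}\\
$d^2=\Theta(sL)$ & $\Theta(s)$ & threshold\\
$d^2\ge12sL$, $d=o(s)$ & $8s^2L/\big(I(d^2+8sL)\big)$ & threshold\\
$d\sim(\gamma-1)s$ & $L/C(\gamma)$ & threshold\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
We do not find the constant in Claim~3. The theorems also leave out fixed $\delta$ with $d=\Omega(\sqrt s)$, and errors exponentially small in $s$. In particular, they do not cover the order of limits in Theorem~\ref{th:old}, where $N\to\infty$ first.
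\end{remark}

\begin{remark}
Several ingredients are known. Random hashing to a smaller population is standard, and together with known identification schemes it already gives the order $s\ln s$ from above for fixed $\delta$. Our construction combines it with the definite defectives decoder~\cite{abj} on codes of constant weight, as in~\cite{jas}. Bounding the probability that an element is covered by a correlation inequality goes back to~\cite{mt,ald}. Passing to a small subpopulation and selecting elements with disjoint neighbourhoods is the method of~\cite{cghl}; see also~\cite{bps}. Here these tools have to be combined with an analysis of the fluctuations of the number of unseen defectives, whose mean may be much larger than $d$.

The constants $a_*$ and $I$ are classical in estimating a proportion from disjoint pools~\cite{tho}. The content of Theorem~\ref{th:thr} is the converse for arbitrary codes. Its proof applies a change of time to the sequence of changes of the response, a sequence that also underlies martingale estimators for counting distinct elements~\cite{pwy}.
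\end{remark}

We use the Chernoff, Hoeffding, Bernstein, bounded differences and Harris inequalities~\cite{blm}. The last one states that increasing events in a product space are positively correlated.

For two distributions define the \textit{overlap} $\omega(P,P')\eq\sum_y\min\{P(y),P'(y)\}$. It equals the least possible sum of the two errors in testing $P$ against $P'$. It does not decrease when the same randomized map is applied to both distributions. Moreover, for weights $\alpha_i\ge0$,
\begin{equation}\label{super}
P\ge\sum_i\alpha_iP_i\ \text{ and }\ P'\ge\sum_i\alpha_iP_i'\quad\Longrightarrow\quad
\omega(P,P')\ge\sum_i\alpha_i\,\omega(P_i,P_i').
\end{equation}

\section{Proof of Theorem~\ref{th:main}}

Fix $0<\e<1$. Implied constants in this section may depend on $\e$, and inequalities are asserted for large $s$. Put
$$
m_*\eq se^{-\Lambda}=\frac d{e^{L/d}-1}.
$$
Informally, $m_*$ is the mean number of unseen defectives that a test with gap $d$ and error $\delta$ can tolerate.

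\subsection{Upper Bound}\label{sec:up}

For a real parameter $\sigma$ with $\sigma/\Lambda\to\infty$, put
$$
w\eq\Big\lceil\frac{(1+\e)\Lambda}{\ln2}\Big\rceil,\quad
q\eq\Big\lceil\frac{(1+\e)\sigma}{\ln2}\Big\rceil,\quad
B\eq\big\lceil\sigma e^{(1+\e/2)\Lambda}\big\rceil,\quad
k_1\eq\lfloor(1+\e/2)\sigma\rfloor .
$$
The \textit{basic ensemble} has $w$ blocks of $q$ tests. Draw $B$ independent \textit{words}, each having a single one in every block, placed uniformly and independently. Words with different indices are regarded as different. Each element independently chooses a uniformly random index and takes that word as its codeword.

Call a word \textit{definite} if it is covered and some test contains it and no other covered word. Such a test is positive, so every definite word has been chosen by a defective element. For $k$ defectives, let $Z(k)\ge0$ be $k$ minus the number of definite words. When a defective is added, the set of covered words grows, so no word other than its own can become definite. Hence $Z(k)$ is non-decreasing as defectives are added.

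\begin{lemma}\label{lem:basic}
For integers $1\le u=o(\sigma)$,
$$
\Pr\{Z(k_1)\ge u\}\le\Big(\frac{9\sigma e^{-(1+\e/2)\Lambda}}u\Big)^u+e^{-\Omega(\sigma)}.
$$
\end{lemma}

\begin{proof}
Write $Z(k_1)=Z'+Z''$. Here $Z'$ counts the defectives that repeat the index of an earlier defective, and $Z''$ counts the chosen words that are not definite. A union bound gives $\Pr\{Z'\ge i\}\le(k_1^2/B)^i/i!$.

Condition on the indices, and enlarge the set of chosen words to exactly $k_1$ \textit{true} words. This can only increase $Z''$. The expected fraction of positive tests in a block tends to $1-2^{-(1+\e/2)/(1+\e)}\in(0.4,0.5)$. By the bounded differences inequality, there is $\eta=\eta(\e)>0$ such that, with probability $1-e^{-\Omega(\sigma)}$,
\begin{equation}\label{occ}
\text{every block has between $\sigma/2$ and $(1/2-4\eta)q$ positive tests.}
\end{equation}
Given true words satisfying~\eqref{occ}, the other words are covered independently, each with probability at most $2^{-w}$. Call those that are covered \textit{false}. Since $B2^{-w}=o(\sigma)$, with probability $1-e^{-\Omega(\sigma)}$ there are at most $f\eq\lfloor\eta\sigma\rfloor$ false words. Let $\mathcal G$ be the event that this and~\eqref{occ} hold.

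The ones of the false words are independent and uniform over the positive tests of each block. Adding false words can only increase $Z''$. To bound $Z''$ on $\mathcal G$ we may therefore use the experiment with exactly $f$ such words, in which the blocks are independent.

Fix a block and a set of $j\le u$ true words. If none of these words is alone in its test, each is of one of three types:
\begin{enumerate}
\item its test contains a true word from outside the set;
\item it is not of type 1, and its test contains another word of the set;
\item its test contains no other true word, but contains a false word.
\end{enumerate}
Fix an assignment of types, with $j_1,j_2,j_3$ words of each type. At least half of the words of type~2 fall into the test of an earlier word of type~2. The words of type~3 need $j_3$ different false words. Expose first the other true words, then the set, then the false words. The probability that the assignment occurs and the block satisfies~\eqref{occ} is at most
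$$
(1/2-4\eta)^{j_1}\cdot2^{j_2}(u/q)^{j_2/2}\cdot(2f/\sigma)^{j_3}.
$$
The sum over assignments is at most $(1/2-2\eta+2\sqrt{u/q})^j\le2^{-j}$. Thus, for all values of the indices, $\Pr\{Z''\ge j,\ \mathcal G\}\le(k_12^{-w})^j/j!$. Summing over $i+j=u$, we obtain
$$
\Pr\{Z(k_1)\ge u\}\le\frac{(k_1^2/B+k_12^{-w})^u}{u!}+e^{-\Omega(\sigma)}.
$$
It remains to use $k_1^2/B+k_12^{-w}\le3\sigma e^{-(1+\e/2)\Lambda}$ and $u!\ge(u/3)^u$.
\end{proof}

Let $k=|\S|$. We first spend $s$ tests, each containing every element independently with probability $1/s$. By Hoeffding's inequality, a threshold rule on these tests separates $k\le s$ from $k>(1+\e/4)s$ with error $e^{-\Omega(s)}=o(\delta)$. We accept $H_0$ only if both this rule and the rule below accept it. So it suffices to treat $k\le(1+\e/4)s$.

\smallskip
\textit{Case 1: $d/L\le\Lambda^3$.} Use the basic ensemble with $\sigma=s$, and accept $H_0$ if at most $s$ words are definite. This rule never errs under $H_0$. An error under $H_1$ requires $Z(k)\ge d$. By Lemma~\ref{lem:basic} and the inequality $1/(e^x-1)\le e^{-x}(1+1/x)$, its probability is at most
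$$
\Big(\frac{9e^{-\e\Lambda/2}}{e^{L/d}-1}\Big)^d+e^{-\Omega(s)}
\le\big(9(1+\Lambda^3)e^{-\e\Lambda/2}\big)^d\delta+e^{-\Omega(s)}=o(\delta).
$$

\textit{Case 2: $d/L>\Lambda^3$.} Now more than $d$ defectives may be missed on average, and we correct for their mean number. Put $R\eq\lfloor s/\Lambda^2\rfloor$ and $\sigma\eq s/R$. Since $s\ge d>L\Lambda^3$, we have $\sigma\sim\Lambda^2$. Assign the elements independently and uniformly to $R$ groups. Give each group an independent basic ensemble on its own tests. Let $Z_1,\dots,Z_R$ be the values of $Z$ in the groups, and let $z_k\eq\E\sum_iZ_i$. The total number of definite words is $k-\sum_iZ_i$.

The number $\kappa$ of defectives in one group is binomial with mean at most $(1+\e/4)\sigma$. We claim that
\begin{equation}\label{mom}
\E\big[Z(\kappa+1)^2e^{Z(\kappa+1)/\sigma}\big]\le v\eq e^{-(1+\e/3)\Lambda}.
\end{equation}
Indeed, the event $\kappa+1\le k_1$ contributes $O(\sigma^3e^{-(1+\e/2)\Lambda})$ by Lemma~\ref{lem:basic} with $u=1$. Its complement has probability $e^{-\Omega(\sigma)}$, and contributes $O(\sigma^2)e^{-\Omega(\sigma)}$ by the Cauchy--Schwarz inequality and $Z(\kappa+1)\le\kappa+1$.

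It follows from~\eqref{mom} that $z_{k+1}-z_k=\E[Z(\kappa+1)-Z(\kappa)]\le v$. Using $e^x\le1+x+x^2e^{|x|}$, we also get $\E e^{\theta(Z_i-\E Z_i)}\le e^{\theta^2v}$ for $|\theta|\le1/\sigma$. The numbers of defectives in the groups are multinomial, and hence negatively associated~\cite{jp}. In particular, for nonnegative functions of the individual numbers, all monotone in the same direction, the mean of the product is at most the product of the means. Given these numbers the $Z_i$ are independent, and the conditional means of $e^{\theta Z_i}$ are such functions. Therefore
$$
\E\exp\Big\{\theta\Big(\sum_iZ_i-z_k\Big)\Big\}\le e^{R\theta^2v},\qquad|\theta|\le1/\sigma .
$$
Take $\theta=\pm\sqrt\Lambda\,L/d$, so that $|\theta|\le\Lambda^{-5/2}\le1/\sigma$. Since $Rv\le m_*e^{-\e\Lambda/3}\le(d^2/L)e^{-\e\Lambda/3}$,
$$
\Pr\Big\{\Big|\sum_iZ_i-z_k\Big|\ge d/4\Big\}\le2\exp\{-\sqrt\Lambda\,L/4+o(L)\}=o(\delta).
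$$
Accept $H_0$ if at most $s-z_s+d/3$ words are definite. The mean $k-z_k$ increases by at least $1-v$ with each defective, so both errors are $o(\delta)$.

\smallskip
In either case we have used $((1+\e)^2+o(1))s\Lambda/\ln^22$ tests. The definite words are found by scanning all words, in $O(s\Lambda e^{(1+\e/2)\Lambda})$ operations. \qed

\subsection{Lower Bound}

Let $N\le(1-\e)s\Lambda/\ln^22$. For an arbitrary code of length $N$, let $P_k$ be the law of the response to a uniform $k$-set. It suffices to prove
\begin{equation}\label{goal}
\omega(P_s,P_{s+d})>2\delta .
\end{equation}
All estimates below are uniform over codes. Put
$$
K\eq\min\{\lceil\Lambda^2\rceil,\lfloor t/s\rfloor\},\quad n\eq Ks,\quad
\eta\eq\frac\e{20},\quad\pi\eq\frac{1-3\eta}K,\quad M\eq e^{\e\Lambda/10}.
$$
Then $N=o(n)$, $K\to\infty$ and $K=M^{o(1)}$. A uniform $k$-set is a uniform $k$-subset of a uniform $n$-set. By~\eqref{super}, we may thus assume that $t=n$.

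Let $\S_1$ and $\S_2$ be independent random sets containing each element independently with probabilities $\eta/K$ and $\pi$, respectively. Put $\S_0\eq\S_1\cup\S_2$. Then
\begin{equation}\label{size}
\Pr\{|\S_0|>(1-\eta)s\}=e^{-\Omega(s)}=o(\delta).
\end{equation}
Call an element \textit{hidden} if it is not in $\S_0$ and its codeword is covered by $\x(\S_0)$.

\begin{lemma}\label{lem:hidden}
With probability $1-o(1)$, the set $\S_1$ has the following property. For every integer $1\le g\le s$ there are $g$ disjoint sets of elements and events $F_1,\dots,F_g$, determined by $\S_2$, such that on $F_l$ the $l$-th set contains a hidden element, and
$$
\Pr\{F_l\}\ge1-e^{-M^4m_*/g},\qquad\Pr\Big\{\bigcap_lF_l\Big\}\ge\prod_l\Pr\{F_l\}.
$$
\end{lemma}

\begin{proof}
Call a test \textit{small} if it has at most $K^2$ elements, and \textit{large} otherwise. Discard the elements of $\S_1$, the elements of large tests that miss $\S_1$, and the elements lying in more than $K^2$ small tests. The expected number of discarded elements is at most $\eta s+NK^2e^{-\eta K}+N=o(n)$. So with probability $1-o(1)$ the remaining set $V$ has size $(1-o(1))n$. Fix such an $\S_1$.

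Split $V$ at random into $V_1$ and $V_2$, placing each element independently in $V_1$ with probability $\eta$. Let the small test $i$ have $n_i'$ elements in $V_1$ and $n_i$ elements in $V_2$. Put $f(l)\eq-\ln(1-(1-\pi)^l)$ for $l\ge1$. The inequality $\ln z\,\ln(1-z)\le\ln^22$, $0<z<1$, gives
$$
(l+1)f(l)\le\frac{\ln^22}\pi+\ln\frac1\pi=(1+o(1))\frac{\ln^22}\pi .
$$
The binomial law satisfies $\E[n_i';\,n_i=l]=\frac\eta{1-\eta}(l+1)\Pr\{n_i=l+1\}$. Taking $l=0$, we see that on average at most $N$ elements of $V_1$ lie in a small test with $n_i=0$. For $j\in V_1$, let $a_j$ be the sum of $f(n_i)$ over the small tests $i$ that contain $j$ and have $n_i\ge1$. The same identity yields
$$
\E\sum_{j\in V_1}a_j\le(1+o(1))\frac\eta{1-\eta}\cdot\frac{N\ln^22}\pi\le(1-0.8\e+o(1))\,\eta n\Lambda .
$$
Call $j\in V_1$ \textit{good} if $a_j\le(1-0.6\e)\Lambda$ and all small tests containing $j$ have $n_i\ge1$. Since $\E|V_1|\sim\eta n$, Markov's inequality shows that the expected number of good elements is $\Omega(n)$. Fix a split with $\Omega(n)$ good elements.

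For a good $j$, let $E_j$ be the event that $j\notin\S_2$ and every small test containing $j$ meets $\S_2\cap V_2$. On $E_j$ the element $j$ is hidden, because its large tests meet $\S_1$. By the Harris inequality,
$$
\Pr\{E_j\}\ge(1-\pi)e^{-a_j}\ge M^5e^{-\Lambda}.
$$
The event $E_j$ depends on the status of $j$ and of at most $K^4$ elements of $V_2$. Each element of $V_2$ affects at most $K^4$ of these events. Thus $E_j$ shares variables with at most $K^8$ others.

Choose greedily $g$ disjoint sets of $b\eq\lceil s/(gK^8)\rceil$ good elements, so that within each set the events $E_j$ depend on disjoint variables. This is possible because at every step at most $gb+(b-1)K^8\le3s=o(n)$ elements are unavailable. Let $F_l$ be the union of the events $E_j$ over the $l$-th set. By independence,
$$
1-\Pr\{F_l\}\le\exp\{-bM^5e^{-\Lambda}\}\le\exp\{-M^4m_*/g\}.
$$
All the $F_l$ are increasing in $\S_2\cap V_2$ and decreasing in $\S_2\cap V_1$. The Harris inequality, with the order reversed on $V_1$, gives the last assertion.
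\end{proof}

Let $k\in\{s,s+d\}$. If $|\S_0|\le(1-\eta)s$, complete $\S_0$ to a $k$-set by adding uniformly chosen new elements. By symmetry, the resulting $k$-set is uniform. In view of~\eqref{super}, we may bound the overlap conditionally on $\S_0$.

Suppose that $|\S_0|\le(1-\eta)s$ and that there is a set $G$ of $g$ hidden elements. Put $r\eq s-|\S_0|\ge\eta s$ and $n'\eq n-|\S_0|$. We add $r$ elements under $H_0$ and $r+d$ elements under $H_1$. Those falling in $G$ do not affect the response. Those falling outside $G$ form a uniform set given their number. Hence the conditional overlap is at least
\begin{equation}\label{hyp}
\sum_h\min\{\Hy_r(h),\ \Hy_{r+d}(h+d)\},\qquad
\Hy_r(h)\eq\binom gh\binom{n'-g}{r-h}\Big/\binom{n'}r .
\end{equation}

\textit{Case 1: $e^{L/d}\le M$.} Then $m_*\ge\max\{d,d^2/L\}/M$. Put $g\eq\lceil M^3m_*\rceil$, so that $2g\le4M^3m_*\le s$. Apply Lemma~\ref{lem:hidden} with $2g$ sets. Each $F_l$ fails with probability at most $e^{-M/4}$. By Markov's inequality and~\eqref{size}, the bound~\eqref{hyp} applies with probability $1-o(1)$.

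The mean of $\Hy_r$ is $m\eq gr/n'$, and
$$
g/2\ge m\ge g\eta/K\ge M\max\{d,d^2/L\}.
$$
Its variance is at most $m$. So the values $h$ with $h+d\le m+z$, where $z\eq M^{1/4}\sqrt m+d=o(m)$, carry mass $1-o(1)$. For these values, using $r/(n'-r)=m/(g-m)$, we get
$$
\frac{\Hy_{r+d}(h+d)}{\Hy_r(h)}
=\prod_{i=1}^d\frac{(g-h-i+1)(r+i)}{(h+i)(n'-r-i+1)}
\ge\Big(\frac{g-m-z}{g-m}\cdot\frac m{m+z}\Big)^d\ge e^{-3dz/m}.
$$
Here $dz/m\le M^{-1/4}\sqrt L+L/M=o(L)$. Thus $\omega(P_s,P_{s+d})\ge(1-o(1))e^{-o(L)}$, which implies~\eqref{goal} because $L\ge\ln(1/\delta_0)>\ln2$.

\smallskip
\textit{Case 2: $e^{L/d}>M$.} Apply Lemma~\ref{lem:hidden} with $g=d$. We have $M^4m_*/d\ge Me^{-L/d}$ and $Me^{-L/d}<1$, so $\Pr\{F_l\}\ge\frac12Me^{-L/d}$. By the product inequality and~\eqref{size}, the bound~\eqref{hyp} applies with probability at least $\frac12(M/2)^d\delta$. In its term $h=0$ we have $\Hy_r(0)\ge2^{-d}$ and $\Hy_{r+d}(d)\ge(r/n)^d\ge(\eta/K)^d$. Therefore
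$$
\omega(P_s,P_{s+d})\ge\frac12\Big(\frac{\eta M}{2K}\Big)^d\delta>2\delta .
$$
This completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of Theorem~\ref{th:thr}}

In all three claims $L\to\infty$, $L=o(d)$ and $d=O(s)$.

\subsection{Upper Bounds}

Let $d=o(s)$. Fix $a>0$, and let $N\to\infty$ with $N\le s/a$. Put each element independently into at most one test, each particular test being chosen with probability $a/s$. For $k$ defectives, the number $W$ of negative tests satisfies
$$
\E(1+z)^W=\sum_{j=0}^N\binom Nj(1-ja/s)^kz^j .
$$
This polynomial has only real roots, as in the classical occupancy problem~\cite{vm}. To see this, reverse the order of its coefficients. Passing from $k$ to $k+1$ then maps the polynomial $F$ to a multiple of $(s/a-N)F+zF'$. This preserves the property of having only real nonpositive roots, by Rolle's theorem applied to $|z|^{s/a-N}F(z)$. Consequently, $W$ is distributed as a sum of independent indicators.

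The means of $W$ at $k=s$ and $k=s+d$ differ by $(1+o(1))Nae^{-a}d/s=o(N)$. For both values of $k$,
\begin{align*}
\Var W&=N(1-a/s)^k+N(N-1)(1-2a/s)^k-N^2(1-a/s)^{2k}\\
&=Ne^{-2a}\big(e^a-1-a^2N/s+o(1)\big)=\Theta(N).
\end{align*}
Place the threshold halfway between the means. By Bernstein's inequality and the monotonicity of $W$ in $\S$, both errors are at most
\begin{equation}\label{pool}
\exp\Big\{-(1+o(1))\frac{d^2}{8s}\cdot\frac\beta{1-\beta}\Big\},\qquad\beta\eq\frac Ns\cdot\frac{a^2}{e^a-1}.
\end{equation}
For Claim~1, take $a=a_*$ and $N=\lceil(1+\e)\frac sI\frac\xi{1+\xi}\rceil$. Since $\frac1I\frac{\xi_0}{1+\xi_0}=\frac1{a_*}$, we have $N\le s/a_*$ for small $\e>0$. Then~\eqref{pool} is at most $\delta^{1+\e-o(1)}\le\delta/2$. For Claim~3, take $N=\lfloor s/a\rfloor$ with a small fixed $a$, which makes $\beta$ as close to $1$ as needed.

For Claim~2, fix $1<\gamma'<\gamma$ and let $a$ attain $C(\gamma')$. Include each element in each test independently with probability $1-e^{-a/s}$. The responses are independent, and each is negative with probability $e^{-ak/s}$. The likelihood ratio test between the parameters $e^{-a}$ and $e^{-\gamma'a}$ is a threshold rule. By Chernoff's bound and monotonicity, its errors are at most $e^{-NC(\gamma')}$. It remains to let $\gamma'\to\gamma$.

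\subsection{Two Lemmas}

For a distribution $\mu$ on subsets of $[N]$ and a random integer $\kappa$, let $\mu^\kappa$ be the law of the union of $\kappa$ independent samples from $\mu$. The first lemma removes heavy codewords at the cost of a constant factor in the error.

\begin{lemma}\label{lem:light}
Fix $0<\eta<1$ and $\Gamma>1$, put $i_0\eq\lceil1/\eta\rceil$, and suppose that $N\ge N^*$. Let $\kappa_0$ and $\kappa_1$ be random integers in $[s/2,\,s-i_0]$ and $[s+(1+\eta)d,\,\Gamma s]$, respectively. Then some distribution $\mu$ on sets of size at most $\eta N$ satisfies $\omega(\mu^{\kappa_0},\mu^{\kappa_1})=O_{\eta,\Gamma}(\delta)$.
\end{lemma}

\begin{proof}
Draw $\kappa_j+i_0$ elements of $[t]$ with replacement. The resulting set is uniform given its size. For $j=0$ it satisfies $H_0$. For $j=1$ it satisfies $H_1$ unless there are more than $\eta d$ repetitions. Since $t\ge s^2$, this has probability at most $(O(1)/d)^{\eta d}=o(\delta)$. The definition of $N^*$ therefore gives a code whose empirical distribution of codewords $\mu$ satisfies $\omega(\mu^{\kappa_0+i_0},\mu^{\kappa_1+i_0})\le3\delta$.

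Write $\mu=\frac1s\mu'+(1-\frac1s)\mu''$, where every set in the support of $\mu'$ is at least as large as every set in the support of $\mu''$. Uniformly over sample sizes in $[s/2,2\Gamma s]$, with probability $\Omega(1)$ exactly one sample comes from $\mu'$. By~\eqref{super}, we can condition on this event and on a suitable value $x$ of that sample, increasing the overlap by at most a constant factor. This amounts to reducing both sample sizes by one and replacing $\mu$ by the image of $\mu''$ under $y\mapsto y\setminus x$.

Perform this step $i_0$ times. The sets $x$ obtained are pairwise disjoint, so one of them has size at most $\eta N$. All sets remaining after that step are no larger.
\end{proof}

Let $\nu$ be a finite measure on subsets of $[N]$ of size at most $\eta N$, and put $c_i\eq\sum_{x\ni i}\nu(x)$. Tests with $c_i=0$ play no role and are deleted. Let $Q$ be the Poisson process of pairs $(x,u)$, $0\le u\le1$, with intensity $\nu(x)\,du$. We regard $u$ as time and denote by $Y_u$ the union of the sets arriving before time $u$.

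Call a point $(x,u)$ a \textit{record} if $x\not\subseteq Y_u$. There are at most $N$ records, and they determine every $Y_u$ as well as the total union. For a function $f(x,u)$ with finite supremum norm $\|f\|$, put
$$
J(f)\eq\sum_{\text{records}}f(x,u),\qquad
A(f)\eq\sum_x\nu(x)\int_0^1f(x,u)\,\mathbf 1\{x\not\subseteq Y_u\}\,du .
$$
Let $Q_b$ be the Poisson process with intensity $b(x,u)\nu(x)\,du$, where $\ln b$ is bounded. Under $Q_b$, a sequence of records has density $e^{-A(b)}\prod_{\text{records}}b(x,u)\nu(x)$. Given the records, the other points form a Poisson process on $\{(x,u):x\subseteq Y_u\}$ with the same intensity. So the laws of the record sequence satisfy
\begin{equation}\label{llr}
\ln\frac{dQ}{dQ_b}=A(\psi(b))+A(\ln b)-J(\ln b),\qquad\psi(b)\eq b-1-\ln b\ge0 .
\end{equation}
Below, expectations and variances refer to $Q$.

\begin{lemma}\label{lem:conc}
We have $\E J(f)=\E A(f)$ and
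$$
\Var\big(J(f)-A(f)\big)\le N\|f\|^2,\qquad\Var A(f)\le2\eta N^2\|f\|^2 .
$$
\end{lemma}

\begin{proof}
The difference $J(f)-A(f)$ is a compensated Poisson integral of a predictable function. Its mean is $0$, and its variance is $\E A(f^2)=\E J(f^2)\le N\|f\|^2$.

For the last bound we use the Poincar\'e inequality~\cite{lp}. It bounds the variance of a Poisson functional by the integral, against the intensity, of its mean squared change when one point is added. Extend the process to all $u\ge0$, and let $T_i$ be the first arrival time of a set containing $i$. It is exponential with rate $c_i$. If adding $(x,u)$ changes $\mathbf 1\{x'\not\subseteq Y_{u'}\}$, then some $i\in x\cap x'$ has $u<u'\le T_i$. Hence $A(f)$ changes by at most $\|f\|\sum_{i\in x}c_i(T_i-u)^+$. By the Cauchy--Schwarz inequality and $|x|\le\eta N$,
$$
\Var A(f)\le\|f\|^2\eta N\sum_ic_i\int_0^\infty c_i^2\,\E\big[((T_i-u)^+)^2\big]\,du\le2\eta N^2\|f\|^2,
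$$
since the integrand equals $2e^{-c_iu}$.
\end{proof}

By Chebyshev's inequality, for any five functions $f$ the bounds
\begin{equation}\label{typ}
|J(f)-A(f)|\le10\sqrt N\|f\|,\qquad|A(f)-\E A(f)|\le10\sqrt\eta\,N\|f\|
\end{equation}
hold simultaneously on an event of $Q$-probability at least $1/2$. We will use the following consequence. If two laws of the record sequence both have density at least $e^{-E}$ with respect to $Q$ on this event, then the corresponding laws of the total union have overlap at least $e^{-E}/2$.

\subsection{Lower Bounds in Claims 1 and 3}

Put $\phi(u)\eq a_*e^{a_*u}/(e^{a_*}-1)$. On $[0,1]$ this function has integral $1$ and increases from $2-a_*$ to~$2$. We first show that
\begin{equation}\label{prof}
\int_0^1\phi(u)^2\,ce^{-cu}\,du\le I\qquad\text{for all }c>0 .
\end{equation}
The function $\chi(u)\eq\phi(u)^2\mathbf 1\{u\le1\}-I$ has signs $-,+,-$ on three consecutive intervals of $[0,\infty)$. Direct integration, using $a_*e^{a_*}=2(e^{a_*}-1)$, gives
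$$
\int_0^\infty\chi(u)e^{-a_*u}\,du=\int_0^\infty u\chi(u)e^{-a_*u}\,du=0 .
$$
Subtract from the convex function $e^{(a_*-c)u}$ its secant through the two points where $\chi$ changes sign. The difference has signs $+,-,+$ (or vanishes). Hence $\int_0^\infty\chi(u)e^{-cu}du\le0$, which is~\eqref{prof}. Since $Q\{x\not\subseteq Y_u\}\le\sum_{i\in x}e^{-c_iu}$ and $\E A(1)=\E J(1)\le N$, every $\nu$ satisfies
\begin{equation}\label{means}
\E A(\phi^2)\le IN,\qquad\E A(\phi)\le\sqrt{\E A(1)\,\E A(\phi^2)}\le N .
\end{equation}

Fix $0<\e<1$, and suppose that $N\eq\lfloor(1-\e)\frac sI\frac\xi{1+\xi}\rfloor\ge N^*$ along a subsequence. Note that $N\le0.63s$ and $N=O(Ls^2/d^2)$. For a small fixed $\eta$, apply Lemma~\ref{lem:light} with $\Gamma=2$, $\kappa_0=s-i_0$ and $\kappa_1=\lceil s+(1+\eta)d\rceil$. Put $\lambda\eq(\kappa_0+\kappa_1)/2\sim s$ and $\nu\eq\lambda\mu$.

Let $k=\lambda+\Delta$ be either $\kappa_0$ or $\kappa_1$, so that $|\Delta|\sim(1+\eta)d/2$. Define
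$$
h\eq\frac\Delta{\lambda-\E A(\phi)},\qquad b(x,u)\eq1+h\phi(u).
$$
By~\eqref{means}, $h=O(d/s)=o(1)$ and $h^2N=O(L)$. Here and in the estimates below the implied constants are absolute.

Under $Q_b$ the number of points is Poisson with mean $\lambda(1+h)$, and their sets are independent samples from $\mu$. Let $P$ be the law of the records under $Q_b$, conditioned on there being exactly $k$ points. Under $P$ the total union has law $\mu^k$. Write $\Po(m,l)\eq e^{-m}m^l/l!$. By Bayes' formula,
\begin{equation}\label{bayes}
\frac{dQ}{dP}=\frac{dQ}{dQ_b}\cdot\frac{\Po(\lambda(1+h),k)}{\Po(m,l)},\qquad
l\eq k-J(1),\quad m\eq\lambda(1+h)-A(1)-hA(\phi).
\end{equation}

Consider the event~\eqref{typ} for the functions $1$, $\phi$, $\phi^2$ and the two functions $\ln b$. We always have $s/3\le l\le k$. By the choice of $h$,
$$
l-m=A(1)-J(1)+h\big(A(\phi)-\E A(\phi)\big)=O\big(\sqrt N+\sqrt\eta\,|h|N\big),
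$$
so $(l-m)^2/l=O(1+\eta L)$. Also $\lambda(1+h)-k=\lambda h-\Delta=h\,\E A(\phi)$, so $(\lambda h-\Delta)^2/\lambda=O(L)$. If $l-m=o(l)$, Stirling's formula gives
$$
\ln\Po(m,l)=-\tfrac12\ln l-(1+o(1))\frac{(l-m)^2}{2l}+O(1).
$$
Apply this to both Poisson probabilities in~\eqref{bayes}. In~\eqref{llr} use $\psi(b)=(1+o(1))h^2\phi^2/2$ together with \eqref{typ} and~\eqref{means}. We obtain
$$
\ln\frac{dQ}{dP}\le\frac{INh^2}2-\frac{(\lambda h-\Delta)^2}{2\lambda}+O(\sqrt\eta\,L)+o(L).
$$
Since $IN<\lambda$, the first two terms form a concave quadratic in $h$. Its maximum is
$$
\frac{\Delta^2}{2\lambda}\cdot\frac{IN}{\lambda-IN}
\le(1+o(1))(1+\eta)^2\frac{d^2}{8s}(1-\e)\xi=(1+o(1))(1+\eta)^2(1-\e)L .
$$
For small $\eta$ we conclude that $\ln(dQ/dP)\le(1-\e/2)L$ for both values of $k$. Hence $\omega(\mu^{\kappa_0},\mu^{\kappa_1})\ge\frac12\delta^{1-\e/2}$. As $\delta\to0$, this contradicts Lemma~\ref{lem:light} and proves Claim~1.

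Increasing $d$ cannot increase $N^*$. In Claim~3, increase $d$ by a bounded factor so that $\xi$ tends to a number just below $\xi_0$. Claim~1 then gives $N^*\ge(1/a_*-o(1))s$. \qed

\subsection{Lower Bound in Claim 2}

Fix $0<\e<1$, and suppose that $N\eq\lfloor(1-\e)L/C(\gamma)\rfloor\ge N^*$ along a subsequence. Fix $\gamma'>\gamma$ with $NC(\gamma')\le(1-\e/2)L$, and $\theta\in(1/2,1)$ with $\theta\gamma'>\gamma$. Let $\eta$ be small and $\Gamma=\gamma'$. Poisson variables with means $\theta s$ and $\gamma'\theta s$ lie in the two ranges of Lemma~\ref{lem:light}, except with probability $e^{-\Omega(s)}=o(\delta)$. We therefore obtain a measure $\nu_0=\theta s\mu$, on sets of size at most $\eta N$, such that the unions of Poisson samples with intensities $\nu_0$ and $\gamma'\nu_0$ have overlap $O(\delta)$. Delete the empty set and the unused tests.

Let $\mathcal D(a,a')$ be the Kullback--Leibler divergence between the Bernoulli laws with parameters $e^{-a}$ and $e^{-a'}$. For $c>0$, as $\ell$ runs from $1$ to $\gamma'$, the function $\mathcal D(c,c/\ell)$ increases strictly from $0$ and $\mathcal D(c,c\gamma'/\ell)$ decreases strictly to $0$. They coincide at a unique point $\ell(c)$, which depends continuously on $c$. Their common value is the Chernoff information of the Bernoulli laws with parameters $e^{-c/\ell}$ and $e^{-c\gamma'/\ell}$ \cite[Section~11.9]{ct}. It is thus at most $C(\gamma')$.

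Put $n_i\eq\sum_{x\ni i}\nu_0(x)$. Brouwer's fixed point theorem on the box $\prod_i[n_i,\gamma'n_i]$ gives numbers $c_i$ such that
$$
c_i=\sum_{x\ni i}\nu(x),\qquad\text{where}\quad\nu(x)\eq\ell(c_x)\nu_0(x),\quad c_x\eq\min_{i\in x}c_i .
$$
We use the process $Q$ of this measure $\nu$.

Fix $x$ and write $c=c_x$. Let $\rho=1/\ell(c)$ for the hypothesis $H_0$, and $\rho=\gamma'/\ell(c)$ for $H_1$. We need a function $b(u)=b(x,u)$, with $|\ln b|$ bounded in terms of $\gamma'$ alone, such that
\begin{equation}\label{need}
\int_0^1b(u)\,du=\rho,\qquad\int_0^1\psi(b(u))\,ce^{-cu}\,du\le C(\gamma').
\end{equation}
If $c$ exceeds a large constant $c_0(\gamma')$, take $b=1$ on $[0,1/(2\gamma')]$ and let $b$ be the appropriate constant afterwards. The second integral is then $O(e^{-c/(2\gamma')})$. If $c\le c_0$, define $b$ by
$$
1-\exp\Big\{-c\int_0^ub(u')\,du'\Big\}=\frac{1-e^{-c\rho}}{1-e^{-c}}\,(1-e^{-cu}).
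$$
Differentiation shows that $|\ln b|\le\ln\gamma'+\gamma'c_0$. The second integral in~\eqref{need} is the divergence between the first arrival times at rates $c$ and $cb(u)$, observed up to time $1$. By construction these times have the same conditional law given that they are at most $1$. So the divergence equals $\mathcal D(c,c\rho)\le C(\gamma')$.

By the first condition in~\eqref{need}, the total union under $Q_b$ is that of a Poisson sample with intensity $\nu_0$ or $\gamma'\nu_0$, according to the hypothesis. To bound~\eqref{llr}, let $j\in x$ have $c_j=c$. If $x\not\subseteq Y_u$, then either $j\notin Y_u$, or $j\in Y_u$ and some other $i\in x$ is not in $Y_u$. By the Harris inequality,
$$
Q\{x\not\subseteq Y_u\}\le e^{-cu}+(1-e^{-cu})\sum_{i\in x\setminus\{j\}}e^{-c_iu}
\le ce^{-cu}\sum_{i\in x}\frac1{c_i}.
$$
The last step uses $r(1-z)z^{r-1}\le1-z^r\le1$ with $z=e^{-cu}$ and $r=c_i/c\ge1$. Consequently,
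$$
\E A(\psi(b))\le C(\gamma')\sum_x\nu(x)\sum_{i\in x}\frac1{c_i}\le NC(\gamma').
$$
Consider the event~\eqref{typ} for the functions $\psi(b)$ and $\ln b$ of both hypotheses. For small $\eta$, on this event
$$
\ln\frac{dQ}{dQ_b}\le NC(\gamma')+O_{\gamma'}\big(\sqrt\eta\,N+\sqrt N\big)\le(1-\e/4)L .
$$
The two unions thus have overlap at least $\frac12\delta^{1-\e/4}$, which is not $O(\delta)$. This contradiction completes the proof of Theorem~\ref{th:thr}. \qed

\end{document}
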